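\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\F}{\mathrm F}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sJ}{\mathsf J}
\newcommand{\sD}{\mathsf D}
\newcommand{\sG}{\mathsf G}
\newcommand{\sV}{\mathsf V}
\newcommand{\sZ}{\mathsf Z}

\title{A Quantum Primal--Dual Method with Optimal Dimension Dependence\\
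for Frobenius-Bounded Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Semidefinite programs (SDPs) with high-rank solutions are expensive for quantum
multiplicative weights solvers, whose cost grows with the trace of the solution. The
quantum ADMM of Nie, An and Wen needs only a Frobenius-norm bound. However, it
reconstructs every iterate by tomography, and for bounded radii and conditioning it uses
$\tO((m+n^2)\epsilon^{-3})$ gates on an SDP of order $n$ with $m$ constraints. For the
same class of SDPs we give an algorithm that runs in time
$\tO(\sqrt m\,\gamma^{5/2}+\sqrt n\,\gamma^{3})$, where $\gamma=(1+R_X)(1+R_y)/\epsilon$,
$R_X$ bounds the Frobenius norm of a primal solution, and $R_y$ bounds the $\ell_1$ norm of
a dual solution. It returns a sparse dual vector and a succinct primal matrix. No trace
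bound or condition number enters. The sum of the primal iterates is kept in a quantum
register that behaves like a classical matrix with one fixed Gaussian perturbation, so it
can be reused in every iteration. We also prove that $\Omega(\sqrt m+\sqrt{n/\log n})$
queries are necessary already for polylogarithmic $\gamma$. The dependence on both
dimensions is therefore optimal up to logarithmic factors.
\end{abstract}

\section{Introduction}

Let $C,A_1,\dots,A_m$ be real symmetric $n\times n$ matrices and let $b\in\mathbb R^m$. Put
$\cA(X)=(\ip{A_i}{X})_{i=1}^m$ and $\cA^*(y)=\sum_iy_iA_i$. We study the primal--dual pair
\begin{subequations}\label{eq:sdp}
\begin{align}
\min_X\ \ip CX\quad&\text{s.t.}\quad \cA(X)=b,\quad X\succeq0,\\
\max_{y,S}\ b^\top y\quad&\text{s.t.}\quad \cA^*(y)+S=C,\quad S\succeq0.
\end{align}
\end{subequations}
We use the normalization of Nie, An and Wen~\cite{NAW} throughout. The data satisfy
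$\|C\|_\F\le1$ and $\|A_i\|_\F\le1$, and for known $R_X,R_y$ there is a feasible triple with
\begin{equation}\label{eq:promise}
\ip C{X^*}=b^\top y^*=:\OPT,\qquad \|X^*\|_\F\le R_X,\qquad \|y^*\|_1\le R_y .
\end{equation}
For an accuracy $\epsilon\in(0,1]$, set
\[
R=1+R_X,\qquad \gamma=R(1+R_y)/\epsilon .
\]
As in~\cite{NAW}, a pair $(y,S)$ with $S\succeq0$ is \emph{$\epsilon$-accurate} if
$b^\top y\ge\OPT-\epsilon$ and $\|\cA^*(y)+S-C\|_\F\le\epsilon$.

Classical interior point methods~\cite{JKLPS} and operator splitting methods~\cite{WGY}
read the whole input and factor dense matrices. Sublinear classical solvers instead rely on
a trace bound $\Tr X^*\le R_{\Tr}$. Let $\gamma_{\Tr}$ denote $\gamma$ with $R_{\Tr}$ in
place of $R_X$. Brand\~ao, Dalzell, Gily\'en and Vasconcelos~\cite{BDGV} obtain time
$\tO(ns\gamma_{\Tr}^{4.5}+ms\gamma_{\Tr}^2)$ for row sparsity $s$. With sampling access to
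Frobenius-normalized data, Chia et al.~\cite{CGLLTW} solve trace-one feasibility problems in
time $\tO(m\operatorname{poly}(1/\epsilon))$.

Quantum multiplicative weights (QMWU) solvers~\cite{BS,BKLLSW,vAG} use
$\tO(\sqrt m\,\gamma_{\Tr}^4+\sqrt n\,\gamma_{\Tr}^5)$ calls to block-encodings of the data.
Under~\eqref{eq:promise} the trace can be as large as $\sqrt nR_X$, so each power of
$\gamma_{\Tr}$ can cost a factor $\sqrt n$. Quantum interior point methods
(QIPM)~\cite{MAST} need no trace bound, but they depend on a condition number and on a
high power of $n$. The Bose--Einstein method of~\cite{MLW} also needs no trace bound. It
uses another input model, scales as $m^{5/2}$, and depends on the spectrum of the dual
slack. The closest work is the quantum ADMM (QADMM) of~\cite{NAW}. Its main theorem states
that an $\epsilon$-accurate pair can be found with
\begin{equation}\label{eq:naw}
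\tO\Big(\big(m\kappa_A^2(1+R_y)^2+n^2(\kappa_A^2(1+R_y)+R_X)\big)
\frac{(R_X+R_S)^3}{\epsilon^3}\Big)
\end{equation}
gates and $\cO((s_A+n^2)(R_X^2+R_S^2)/\epsilon)$ classical operations. Here $\kappa_A^2$ is
the condition number of $\cA\cA^*$, $R_S\ge\|S^*\|_\F$, and $s_A\le mn^2$ counts the nonzero
entries of the $A_i$.

\subsection{Contributions}

We replace both costs of QADMM by
\begin{equation}\label{eq:main}
\tO\big(\sqrt m\,\gamma^{5/2}+\sqrt n\,\gamma^3\big),
\end{equation}
and show that the exponents of $m$ and $n$ cannot be lowered. The work has three parts.

\medskip\noindent
1. \emph{A primal--dual scheme without linear systems.} Each iteration samples one
constraint and applies a smoothed projection onto the semidefinite cone. The iterates stay
bounded without being normalized, and the scheme tolerates a fixed perturbation of the
sampling weights. It descends from the sampling methods of Grigoriadis and
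Khachiyan~\cite{GK} and of Clarkson, Hazan and Woodruff~\cite{CHW}. A quantum version of the
latter is in~\cite{LCW}.

\medskip\noindent
2. \emph{A reusable Gaussian sketch in place of tomography.} The primal iterates are added
into a bosonic register by displacements. The observables used for sampling commute, so the
register acts as one noisy classical matrix for the entire run. The main technical step
shows that $\tO(\gamma^2)$ excitations suffice, although the register is used adaptively.

Separating the costs in $m$ and $n$ by reusing quantum states goes back to the fast quantum
OR lemma~\cite{BKLLSW,vAG}. Our register is modeled on Zhandry's compressed
oracles~\cite{Zha}. Bosonic records of Gaussian variables and displaced memories appear for
other purposes in~\cite{DMVS,KVC}. The use of earlier samples as hints for Gibbs sampling is
due to Bouland et al.~\cite{BGJST}, and it lowers our exponent from $3$ to $5/2$ in the
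first term. Our multiscale evaluation of the projection follows the idea of variable-time
amplitude amplification~\cite{AmbVT}.

\medskip\noindent
3. \emph{Upper and lower bounds.} Theorem~\ref{thm:main} proves~\eqref{eq:main}. It also
bounds the primal objective error and residual, which the theorem of~\cite{NAW} does not.
If a trace bound is known, the cost is
$\tO(\sqrt m\,\gamma_{\Tr}^{5/2}+\min\{\sqrt n,\gamma_{\Tr}\}\gamma_{\Tr}^3)$. Thus, on
Frobenius-normalized data, the QMWU bound improves even when the trace is small.
Theorem~\ref{thm:lower} proves the lower bound, which also applies to algorithms that read
the QRAM directly.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Algorithm & Quantum cost & Further classical cost\\
\midrule
QIPM~\cite{MAST} & $n^{3.5}\kappa_0^2$ & $n^{4.5}$\\
QMWU~\cite{vAG} with $R_{\Tr}=\sqrt nR_X$ & $\sqrt m\,n^2\epsilon^{-4}+n^3\epsilon^{-5}$ & --\\
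QADMM~\cite{NAW} & $(m+n^2)\kappa_A^2\epsilon^{-3}$ & $(s_A+n^2)\epsilon^{-1}$\\
Theorem~\ref{thm:main} & $\sqrt m\,\epsilon^{-5/2}+\sqrt n\,\epsilon^{-3}$ & --\\
\bottomrule
\end{tabular}
\caption{Costs for $R_X,R_y,R_S=\cO(1)$, without logarithmic factors. Here $\kappa_0$ is
the condition number of the initial Newton system. For $m=\Theta(n^2)$, the dimension
dependence of the quantum cost drops from $n^2$ to $n$.}
\end{table}

Three qualifications apply to the comparison with~\eqref{eq:naw}. First, the exponent of
$R_y$ increases. For $R_X\ge1$, our bound is nevertheless no larger, up to logarithms,
whenever $1+R_y\le\min\{m,n^{3/4}\}$. Second, a sublinear algorithm cannot write out dense
matrices. We return $y$ explicitly and $X,S$ through classical descriptions, and we discuss
dense output after Theorem~\ref{thm:main}. Third, the gate count uses indexed-SWAP gates on
quantum data. The query count does not depend on them.

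\subsection{Organization}
Section~\ref{sec:prelim} fixes the model and the tools. Section~\ref{sec:method} describes
the algorithm, and Section~\ref{sec:analysis} gives the complexity results.
Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the
appendices.

\subsection{Notations}
For a symmetric matrix $M$ and a scalar function $\phi$, the matrix $\phi(M)$ is obtained
by applying $\phi$ to the eigenvalues. With $s_+=\max\{s,0\}$, the matrix $M_+$ is the
projection onto the positive semidefinite cone. The number $\|M_+\|_\F$ is the distance from
$M$ to the negative semidefinite cone, so
\begin{equation}\label{eq:mono}
M\preceq M'\quad\Longrightarrow\quad\|M_+\|_\F\le\|M'\|_\F .
\end{equation}
We write $\vc M\in\mathbb R^{n^2}$ for the vector of entries, and omit $\vc$ when no
confusion can arise. An unlabeled norm is a Hilbert space norm or an operator norm. The
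notation $\tO$ hides powers of $\log(2mn\gamma)$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Block-encodings and quantum random access memory}\label{sec:model}

A unitary is an \emph{$\alpha$-encoding} of a matrix $M$ if $M/\alpha$ is the block obtained
by fixing designated input and output qubits to zero. The matrix may be rectangular, for
example a column. Encodings can be multiplied, tensored and linearly combined in the usual
way~\cite{GSLW}. A combination $\sum_jc_jM_j$ has normalization $\sum_j|c_j|\alpha_j$, and a
normalization can always be increased.

As in~\cite{NAW}, the input resides in a classical-write, quantum-read memory (QRAM). It
holds $b$ and, for each data matrix, the entries and the binary trees of partial sums of
their squares. A \emph{query} reads one cell, with the address in superposition.

\begin{proposition}[{\cite{KP}, \cite[Lemma 50]{GSLW}}]\label{prop:qram}
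There are $1$-encodings of $C$, $\vc C$, $A_i$ and $\vc A_i$, controlled on $i$, that use
$\tO(1)$ queries and gates.
\end{proposition}

\emph{Time} counts queries, elementary gates, classical operations and indexed-SWAP gates.
An indexed-SWAP exchanges a fixed qubit with the memory qubit named by an address register.
This gate is used by the tomography algorithm of~\cite{vACGN} and is listed in the
tomography primitive of~\cite{NAW}. Working memory starts at zero, and we address
$\tO(n^2)$ qubits of it. Appendix~\ref{app:impl} explains how to avoid indexed-SWAP at the
price of a factor $\tO(\gamma^2)$ in the gate count.

\subsection{Eigenvalue transformation}

\begin{proposition}[\cite{GSLW}]\label{prop:qsvt}
Given an $\alpha$-encoding of $M$, each of the following can be implemented to inverse
polynomial error. The stated number counts calls to the encoding and its inverse, and there
are $\tO(1)$ further gates per call.
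\begin{enumerate}
\item Let $M$ be Hermitian and $0<\lambda\le\alpha$. Let $\phi$ be real with
$|\phi|\le\beta$ on $[-\alpha,\alpha]$. Suppose $\phi/\beta$ is holomorphic and polynomially
bounded on $\{|\re s|\le2\alpha,\ |\im s|\le\lambda\}$. A $4\beta$-encoding of $\phi(M)$ takes
$\tO(\alpha/\lambda)$ calls.
\item If $\|M\|\le\beta$, a $2\beta$-encoding of $M$ takes $\tO(1+\alpha/\beta)$ calls.
\item If $M^\dagger M\succeq I$, the isometry $M(M^\dagger M)^{-1/2}$ takes $\tO(\alpha)$ calls.
\item If $M$ is Hermitian, the unitary $e^{\mathrm iM}$ takes $\tO(1+\alpha)$ calls.
\end{enumerate}
\end{proposition}

These are Theorems 56, 30, 26 and 58 in the arXiv version of~\cite{GSLW}. Part~1 also uses
Bernstein's theorem~\cite[Theorem 8.2]{Tre}: the rectangle contains the Bernstein ellipse of
$[-\alpha,\alpha]$ with parameter $1+\lambda/\alpha$, so polynomials of degree
$\tO(\alpha/\lambda)$ approximate $\phi$.

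An error $\delta$ in the encoded block changes a degree-$d$ transformation by
$\cO(d\sqrt\delta)$~\cite[Lemma 22]{GSLW}. We nest these constructions to constant depth.
Hence all approximation and rounding errors together can be made smaller than any fixed
inverse polynomial at polylogarithmic overhead, and we suppress them. The phase factors of
the circuits depend on the size parameters only, not on the data. As in~\cite{NAW}, their
precomputation is not counted; see~\cite{NSYL} for nearly linear time methods.

\subsection{Gaussian space}

Let $\mu$ be the standard Gaussian measure on $\mathbb R^{n^2}$. The normalized Hermite
polynomials $\ket k$, $k\in\mathbb N^{n^2}$, are an orthonormal basis of $L^2(\mu)$, and
$\ket k$ has \emph{degree} $|k|=\sum_jk_j$. The vector $\ket0$ is the constant function $1$.
The operator $a_j=\partial_j$ satisfies $a_j\ket k=\sqrt{k_j}\ket{k-e_j}$, and
$a_j^\dagger=x_j-\partial_j$. For a real vector $v$, put $a(v)=\sum_jv_ja_j$ and
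\[
\sQ(v)=a(v)+a(v)^\dagger,\qquad \sJ(v)=\tfrac12\big(a(v)^\dagger-a(v)\big),\qquad
\sD_v=e^{\sJ(v)} .
\]
Then $\sQ(v)$ is multiplication by $\ip vx$. The \emph{displacement} $\sD_v$ is the unitary
\[
(\sD_vF)(x)=e^{\ip vx/2-\|v\|^2/4}F(x-v).
\]
For a multiplication operator $\phi$, this formula gives
\begin{equation}\label{eq:disp}
\sD_v\sD_z=\sD_{v+z},\qquad \phi\,\sD_z=\sD_z\,\phi(\cdot+z),\qquad
\nabla\sD_z=\sD_z(\nabla+z/2).
\end{equation}
If $w_d$ is the squared norm of the degree-$d$ part of $F$, and $\|v\|\le1$, then
\begin{equation}\label{eq:sobolev}
\|\nabla^rF\|^2=\sum_d d(d-1)\cdots(d-r+1)\,w_d,\qquad
\|a(v)F\|^2,\ \|a(v)^\dagger F\|^2\le\sum_d(d+1)w_d .
\end{equation}
Here $\nabla^rF$ is the tensor of all $r$th partial derivatives. The same relations hold
for vector-valued $F$.

\section{Quantum primal--dual method for SDP}\label{sec:method}

Let $\theta\in[1,\sqrt n]$ be a known number with $\Tr X^*\le\theta R$. The choice
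$\theta=\sqrt n$ is always valid, and it is the one that gives~\eqref{eq:main}. With a
sufficiently large absolute constant $c_0$, set
\begin{equation}\label{eq:param}
\begin{gathered}
\ell=2+\ln(2m),\quad B=\ell(1+R_y),\quad K=\lceil8\ell\gamma\rceil,\quad
T=10^4K^2,\quad \eta=K/T,\\
L=\lceil c_0\ln(mnT)\rceil,\qquad \tau=1/(\theta L),\qquad N=10^4L^4T .
\end{gathered}
\end{equation}
Thus $\eta T=K$, $\eta^2T=\eta K=10^{-4}$, $RB/K\le\epsilon/8$ and $\sqrt N=\tO(\gamma)$.

\subsection{Perturbed primal--dual framework for SDP}

We index constraints by $i\in\{0,\pm1,\dots,\pm m\}$, with $A_{-i}=-A_i$, $b_{-i}=-b_i$ and
$e_{-i}=-e_i$. In particular $A_0$, $b_0$ and $e_0$ are zero. Put $\beta_i=b_i/R$. Then
$|\beta_i|\le1$, because $b_i=\ip{A_i}{X^*}$. Let $\pi_0=1$ and $\pi_i=1/(2m)$ for $i\ne0$.

The smoothed projection is $f=f_\tau$, where $f_\lambda(s)=\lambda\ln(1+e^{s/\lambda-L})$.
These functions satisfy
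\begin{equation}\label{eq:soft}
0<f_\lambda'<1,\qquad (s-L\lambda)_+\le f_\lambda(s)\le s_++\lambda e^{-L}.
\end{equation}
Fix a \emph{perturbation} $\zeta=(\zeta_i)$ with $\zeta_0=0$. From $W_0=0$ and $u_0=0$,
iterate
\begin{subequations}\label{eq:scheme}
\begin{align}
X_t&=f(W_t),\\
i_t&\sim p_t,\qquad p_{t,i}=\pi_ie^{u_{t,i}+\zeta_i}/Z_t,\qquad
Z_t=\textstyle\sum_i\pi_ie^{u_{t,i}+\zeta_i},\\
W_{t+1}&=W_t+\eta(A_{i_t}-C/B),\\
u_{t+1,i}&=u_{t,i}+\eta(\beta_i-\ip{A_i}{X_t}).
\end{align}
\end{subequations}
The index $0$ ensures $Z_t\ge1$. The outputs are
\begin{equation}\label{eq:out}
y=\frac BT\sum_{t<T}e_{i_t},\qquad X=\frac RT\sum_{t<T}X_t\succeq0,\qquad
S=(C-\cA^*(y))_+\succeq0 .
\end{equation}
The \emph{history} $h=(i_0,\dots,i_{t-1})$ determines $W_s,X_s,u_s$ for all $s\le t$,
regardless of $\zeta$. The perturbation affects only its probability
$P(h\,|\,\zeta)=\prod_{s<t}p_{s,i_s}$.

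To accelerate sampling, divide time into blocks $[jK,(j+1)K)$. Let $c_{t,i}$ count the
occurrences of $i$ in the block before the one containing $t$, with $c_{t,i}=0$ for $t<K$.
For $i\neq0$ define the \emph{hints}
\begin{equation}\label{eq:hint}
\nu_{t,i}=e^{13}\Big(\pi_i+\frac{c_{t,i}+L}K\Big),\qquad\text{so that}\qquad
1+\sum_{i\ne0}\nu_{t,i}\le\bar\nu:=1+e^{13}\Big(2+\frac{2mL}K\Big).
\end{equation}
A history of length $t$ is \emph{regular} if, for all $s\le t$ and $i\ne0$,
\begin{equation}\label{eq:regular}
\|X_s\|_\F\le4\qquad\text{and}\qquad\pi_ie^{u_{s,i}+1}\le\nu_{s,i}.
\end{equation}

\subsection{Quantum algorithm with a Gaussian sketch}

We first describe an ideal process on a register $L^2(\mu)$ that starts in $\ket0$. For
$i\ne0$ consider the multiplication operators
\begin{equation}\label{eq:si}
s_i=\ln(\pi_i/\nu_{t,i})+t\eta\beta_i-\sQ(A_i)/L .
\end{equation}
Iteration $t$ applies the isometry
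\[
\sV^\circ=\Big(\ket0\otimes I+\sum_{i\ne0}\sqrt{\nu_{t,i}}\,\ket i\otimes e^{s_i/2}\Big)
\Big(I+\sum_{i\ne0}\nu_{t,i}e^{s_i}\Big)^{-1/2},
\]
appends the new index to the history, and applies $\sD_{\eta LX_t}$. Put
\[
z_h=\eta L\sum_{s<t}X_s,\qquad \zeta_i(g)=-\ip{A_i}g/L .
\]
At the point $x=g+z_h$ we have $\nu_{t,i}e^{s_i}=\pi_ie^{u_{t,i}+\zeta_i(g)}$.
By~\eqref{eq:disp} and induction, the state after $t$ iterations, with the history kept
coherently, is
\begin{equation}\label{eq:ideal}
\Xi_t=\sum_h\ket h\otimes\sD_{z_h}\sqrt{P(h\,|\,\zeta(\cdot))}.
\end{equation}
So $h$ has probability $\E_{g\sim\mu}P(h\,|\,\zeta(g))$. The ideal process is therefore
\emph{exactly} the scheme~\eqref{eq:scheme} with a single random perturbation, and noise
does not accumulate. The perturbation is small:
\begin{equation}\label{eq:gauss}
\Pr[\|\zeta(g)\|_\infty>1]\le2me^{-L^2/2}\le e^{-2L}.
\end{equation}

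The actual algorithm keeps only the range of the projection $\Pi$ onto degrees at most $N$.
Write $\hat\sQ=\Pi\sQ\Pi$ and $\hat\sJ=\Pi\sJ\Pi$. The following lemma is proved in
Appendix~\ref{app:impl}.

\begin{lemma}\label{lem:fock}
From an $\alpha$-encoding of a real column $v$, one obtains $2\alpha\sqrt N$-encodings of
$\hat\sQ(v)$ and $\mathrm i\hat\sJ(v)$ on the range of $\Pi$, with $\cO(1)$ calls and
$\tO(1)$ further time.
\end{lemma}

Let $\hat s_i$ be~\eqref{eq:si} with $\hat\sQ$ in place of $\sQ$. We also replace $e^{s/2}$
by a bounded function, and define
\[
\chi(s)=\frac{e^{s/2}}{1+e^{L(s-1)}},\qquad
\hat\sG=\ket0\otimes I+\sum_{i\ne0}\sqrt{\nu_{t,i}}\,\ket i\otimes\chi(\hat s_i),\qquad
\hat\sV=\hat\sG(\hat\sG^\dagger\hat\sG)^{-1/2}.
\]
Note that $\hat\sG^\dagger\hat\sG\succeq I$.

\begin{center}
\fbox{\parbox{0.92\linewidth}{
\textbf{Algorithm 1: quantum primal--dual method for SDP}\\[2pt]
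\textbf{Input:} $C,b,A_1,\dots,A_m$ in QRAM, and $R_X,R_y,\theta,\epsilon$.\\
Start the sketch register in $\ket0$. For $t=0,\dots,T-1$:\\
\hspace*{1em}(1) (Sampling) Apply $\hat\sV$ and measure the index register to get $i_t$.\\
\hspace*{1em}(2) (Sketch update) Apply $\exp\hat\sJ(\eta LX_t)$, where $X_t=f(W_t)$.\\
\hspace*{1em}(3) (Bookkeeping) Write $i_t$ to QRAM and update the block counts.\\
\textbf{Output:} $y$ and the list $(i_0,\dots,i_{T-1})$, which describe $X$ and $S$
by~\eqref{eq:out}.}}
\end{center}

None of $W_t$, $X_t$ and $u_t$ is ever written down.

\subsection{Smoothed projection operator}

Step (2) needs an encoding of the column $\vc X_t$. For $\theta=\sqrt n$, a single
eigenvalue transformation followed by amplification costs $\tO(\sqrt n\,\gamma^2)$. We save
a factor $\gamma$ by amplifying each spectral scale separately. The proof is in
Appendix~\ref{app:proj}.

\begin{lemma}\label{lem:proj}
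Suppose a history of length $t\le T$ is stored in QRAM and $\|X_t\|_\F\le4$. Then an
$\tO(1)$-encoding of $\vc X_t$ can be implemented in time
$\tO(\gamma\min\{\sqrt n,\theta\gamma\})$.
\end{lemma}

\section{Complexity analysis}\label{sec:analysis}

\subsection{Iteration number}

The perturbed scheme converges in $T=\tO(\gamma^2)$ iterations.

\begin{theorem}[ergodic convergence]\label{thm:conv}
Let $\|\zeta\|_\infty\le1$. With probability at least $0.98$, the scheme~\eqref{eq:scheme}
produces a regular history of length $T$ whose outputs satisfy
\begin{subequations}\label{eq:guar}
\begin{gather}
|b^\top y-\OPT|\le\epsilon,\qquad|\ip CX-\OPT|\le\epsilon,\qquad
\|\cA(X)-b\|_\infty\le\frac\epsilon{1+R_y},\label{eq:guar1}\\
\Big\|\Big(\cA^*(y)-C-\frac\epsilon{2\theta R}I\Big)_+\Big\|_\F\le\frac\epsilon{2R}.
\label{eq:guar2}
\end{gather}
\end{subequations}
\end{theorem}

The truncated observables $\hat s_i$ no longer commute. The next theorem shows that this
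does not affect the result. Both theorems are proved in Appendix~\ref{app:analysis}.

\begin{theorem}[convergence after truncation]\label{thm:trunc}
The outputs of Algorithm~1 satisfy~\eqref{eq:guar} with probability at least $0.9$.
\end{theorem}

\subsection{Complexity of the quantum algorithm}

One iteration has the following costs.

\smallskip\noindent
1. \emph{Sampling.} The scalar part of $\hat s_i$ has size $\cO(K+L)$ and is computed from
$b_i$ and $c_{t,i}$. By Proposition~\ref{prop:qram} and Lemma~\ref{lem:fock}, the operator
$\sum_{i\neq0}\ket i\langle i|\otimes\hat s_i$ has an $\tO(K)$-encoding of cost $\tO(1)$. The
function $\chi$ is holomorphic and bounded by $2$ on $|\im s|\le1/L$; see~\eqref{eq:chi}.
Proposition~\ref{prop:qsvt}(1) thus gives an $8$-encoding of $\chi(\hat s_i)$, controlled on
$i$, in time $\tO(K)$. A tree of partial sums of the counts gives a $\sqrt{\bar\nu}$-encoding
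of the column $\ket0+\sum_{i\ne0}\sqrt{\nu_{t,i}}\ket i$ in time $\tO(1)$. Together they give
an $8\sqrt{\bar\nu}$-encoding of $\hat\sG$. By Proposition~\ref{prop:qsvt}(3), applying
$\hat\sV$ takes time
\[
\tO(K\sqrt{\bar\nu})=\tO(\gamma+\sqrt{m\gamma}).
\]

\noindent
2. \emph{Sketch update.} On a regular history, Lemmas~\ref{lem:fock} and~\ref{lem:proj}
encode $\mathrm i\hat\sJ(\eta LX_t)$ with normalization $\tO(\eta L\sqrt N)=\tO(1)$. By
Proposition~\ref{prop:qsvt}(4), the update takes time
$\tO(\gamma\min\{\sqrt n,\theta\gamma\})$. On other histories we run the same circuit, at the
same cost, and make no claim about its action.

\smallskip\noindent
3. \emph{Bookkeeping.} Each sample is inserted into a count tree once and removed once, in
time $\tO(1)$.

\begin{theorem}[main theorem]\label{thm:main}
Let the SDP~\eqref{eq:sdp} satisfy $\|C\|_\F,\|A_i\|_\F\le1$ and~\eqref{eq:promise}. In the
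model of Section~\ref{sec:model}, Algorithm~1 with $\theta=\sqrt n$ runs in time
\[
\tO\big(\sqrt m\,\gamma^{5/2}+\sqrt n\,\gamma^3\big),\qquad
\gamma=\frac{(1+R_X)(1+R_y)}\epsilon .
\]
It returns a vector $y$ with $\tO(\gamma^2)$ nonzero entries and descriptions of
$X,S\succeq0$. With probability at least $0.9$, they satisfy~\eqref{eq:guar1} and
\[
\|\cA^*(y)+S-C\|_\F\le\frac\epsilon{1+R_X}.
\]
In particular, $(y,S)$ is $\epsilon$-accurate. More generally, if
$\Tr X^*\le\theta(1+R_X)$ with $1\le\theta\le\sqrt n$, then~\eqref{eq:guar} is achieved with
probability at least $0.9$ in time
$\tO(\sqrt m\,\gamma^{5/2}+\min\{\sqrt n,\theta\gamma\}\gamma^3)$.
\end{theorem}

\begin{proof}
Multiply the costs above by $T=\tO(\gamma^2)$ and apply Theorem~\ref{thm:trunc}. For the
dual residual, note that $\cA^*(y)+S-C=(\cA^*(y)-C)_+$. When $\theta=\sqrt n$, the multiple of
$I$ in~\eqref{eq:guar2} has Frobenius norm $\epsilon/(2R)$. Since $M\mapsto\|M_+\|_\F$ is
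$1$-Lipschitz, the residual is at most $\epsilon/R$.
\end{proof}

Under a trace bound one may take $R_X=R_{\Tr}$ and $\theta=1$. This gives the running time
stated in the introduction, and~\eqref{eq:guar2} gives $\cA^*(y)\preceq C+(\epsilon/R)I$.

If a dense slack matrix is wanted, $C-\cA^*(y)$ can be formed once in $\cO(s_A+n^2)$
classical operations. It has zero residual and, for $\theta=\sqrt n$, lies within Frobenius
distance $\epsilon/R$ of the cone. The slack that QADMM stores after tomography is also
positive semidefinite only approximately. Writing out the exactly positive semidefinite $S$
takes one eigendecomposition.

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
For all sufficiently large $m$ and $n$ there are
$R_X,R_y,1/\epsilon=\cO(\log^{5/4}n)$ with the following property. Every quantum algorithm
that estimates $\OPT$ within $\epsilon$ with probability $2/3$, on all normalized SDPs
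satisfying~\eqref{eq:promise}, makes
\[
\Omega\big(\sqrt m+\sqrt{n/\log n}\big)
\]
queries to the QRAM.
\end{theorem}

An $\epsilon$-accurate pair satisfies
$\OPT-\epsilon\le b^\top y=\ip{X^*}{\cA^*(y)}\le\OPT+R_X\epsilon$, and $b$ is fixed in the
hard instances. So the lower bound also holds for finding such a pair, again with
polylogarithmic parameters. In particular, no bound
$\tO((m^a+n^{a'})\operatorname{poly}(\gamma))$ is possible with $a<1/2$ or $a'<1/2$.

The QRAM stores partial sums of squares, so one cannot hide a large entry from the
algorithm. The proof in Appendix~\ref{app:lower} instead hides the multiplicities of a
string in the spectrum of a matrix whose entries have fixed absolute values. Lower bounds
for such multiplicity problems appear in~\cite{BKT,AMSS} and, through moment matching,
in~\cite{KMSS}. We need growing multiplicities under an exact promise, so we give a short
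direct argument. It uses the symmetrization of~\cite{AmbSR} and weights supported on
squares, as in~\cite{Spa}.

\section{Conclusion}\label{sec:conclusion}

For SDPs with Frobenius-bounded data and solutions, and polylogarithmic $\gamma$, the
quantum complexity in the QRAM model is $\sqrt m+\sqrt n$ up to logarithmic factors. We have
not determined the best exponents of $\gamma$. It also remains open whether the gate count
can be attained without indexed-SWAP on quantum data, and whether a dense, exactly positive
semidefinite slack can be written in time $\tO((\sqrt m+n^2)\operatorname{poly}(\gamma))$.

\appendix

\section{Implementation details}\label{app:impl}

\begin{proof}[Proof of Lemma~\ref{lem:fock}]
Take a balanced binary tree with one leaf for each of the $n^2$ coordinates. Store $\ket k$
by writing at each node the sum of the $k_j$ below it, in a counter wide enough to hold
$N+1$. This representation is unique, and $\ket0$ is the zero memory.

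Define a circuit on the memory, a flag and an index register. If the root counter
$r$ is at most $N$, rotate the flag to $\sqrt{r/N}\ket0+\sqrt{1-r/N}\ket1$. Otherwise set the
flag to $1$. Next descend the tree, rotating each index bit according to the ratio of the
two child counters, with no rotation if both are zero. The counters are read by indexed
SWAPs, and the copies are uncomputed. Finally, given the index $j$, decrement each counter
on the path to $j$, modulo its range. This is a unitary of cost $\tO(1)$.

Let $\mathsf A$ be its block with input index $0$ and with input and output flag $0$. For
$|k|\le N$,
\[
\mathsf A\ket k=\sum_j\sqrt{k_j/N}\,\ket j\ket{k-e_j},\qquad
\mathsf A^\dagger\ket j\ket k=
\begin{cases}\sqrt{(k_j+1)/N}\,\ket{k+e_j},&|k|<N,\\0,&|k|=N.\end{cases}
\]
So $(v^\top\otimes I)\mathsf A$ and its adjoint both preserve the range of $\Pi$. On that
range they equal $\Pi a(v)\Pi/\sqrt N$ and $\Pi a(v)^\dagger\Pi/\sqrt N$. The inverse of the
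encoding of $v$ encodes $v^\top$, and a linear combination of the two operators proves the
lemma. Since the range of $\Pi$ is a reducing subspace, the transformations of
Proposition~\ref{prop:qsvt} also act correctly on it.
\end{proof}

Without indexed-SWAP, store $k$ as a sorted list of at most $N+1$ coordinates. Subtree
counts, insertions and deletions then take $\tO(N)=\tO(\gamma^2)$ reversible gates and no
queries. A direction bit, which exchanges $(k,j,0)$ with $(k-e_j,j,1)$ when $k_j\ge1$, makes
the decrement a permutation.

\section{Smoothed projection operator}\label{app:proj}

If $|\im\omega|\le1$, then $\re e^\omega\ge0$, and therefore
\begin{equation}\label{eq:logistic}
|1+e^\omega|\ge\max\{1,|e^\omega|\},\qquad|\arg(1+e^\omega)|\le|\im\omega| .
\end{equation}
In particular, $f_\lambda$ is holomorphic on $|\im s|\le\lambda$, with $|f_\lambda'|\le1$
there.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
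Write $W=W_t=\eta\sum_{s<t}(A_{i_s}-C/B)$. A uniform superposition over $s$ and a lookup of
$i_s$ give $2K$-encodings of $W$ and of $\vc W$ in time $\tO(1)$. We give two constructions
and use the cheaper one.

\emph{Time $\tO(K\sqrt n)$.} Let $\lambda_j=2^j\tau$ for $0\le j\le j_*$, where
$K\le\lambda_{j_*}<2K$. Then $f=\sum_j\phi_j$, with
\[
\phi_j=f_{\lambda_j}-f_{\lambda_{j+1}}\quad(j<j_*),\qquad\phi_{j_*}=f_{\lambda_{j_*}} .
\]
We need two bounds on these pieces. First,~\eqref{eq:soft} gives
$|f_\lambda(s)-s_+|\le L\lambda$, so $|\phi_j|\le3L\lambda_j$ on $[-2K,2K]$. Second, for
$\lambda\ge\tau$ we have $0\le f_\lambda\le f+\lambda e^{-L}$. For $s\le0$ this follows
from~\eqref{eq:soft}, and it extends to $s\ge0$ because $f_\lambda'\le f'$ there. Hence
\[
\|f_{\lambda_j}(W)\|_\F\le4+2K\sqrt n\,e^{-L}\le5,\qquad\|\phi_j(W)\|_\F\le10 .
\]

Proposition~\ref{prop:qsvt}(1) gives a $12L\lambda_j$-encoding of $\phi_j(W)$ in time
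$\tO(K/\lambda_j)$. Apply it to one half of the maximally entangled state $\vc I/\sqrt n$.
This encodes $\vc\phi_j(W)$ with normalization $12L\lambda_j\sqrt n$, which is at least $12$.
Proposition~\ref{prop:qsvt}(2) turns it into a $20$-encoding with $\tO(L\lambda_j\sqrt n)$
calls. The time is $\tO(K\sqrt n)$ for every $j$. Summing the $j_*+1=\tO(1)$ pieces gives
the claim.

\emph{Time $\tO(\theta K^2)$.} The function $\kappa(s)=\int_0^1f'(rs)\,dr$ is holomorphic and
bounded by $1$ on $|\im s|\le\tau$. Since $f(s)=s\kappa(s)+f(0)$,
\[
\vc f(W)=(\kappa(W)\otimes I)\vc W+f(0)\vc I,\qquad f(0)\sqrt n\le1 .
\]
This gives an $\cO(K)$-encoding in time $\tO(K/\tau)=\tO(\theta K)$.
Proposition~\ref{prop:qsvt}(2) turns it into an $8$-encoding with $\tO(K)$ calls.
\end{proof}

\section{Complexity analysis}\label{app:analysis}

\subsection{Iteration number}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
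\emph{Step 1: a potential.} Let $\psi(s)=\int_{-\infty}^sf$ and $\Psi(W)=\Tr\psi(W)$. Since
$(f^2/2)'\le f$, we have $\Psi(W_t)\ge\frac12\|X_t\|_\F^2$. Also
$\Psi(0)\le n\tau^2e^{-L}\le0.1$. The gradient $\nabla\Psi(W)=f(W)$ is $1$-Lipschitz in
Frobenius norm. Indeed, if $(\lambda_a,v_a)$ and $(\lambda'_b,v'_b)$ are the eigenpairs of
$W$ and $W'$, then
\[
\|f(W)-f(W')\|_\F^2=\sum_{a,b}(f(\lambda_a)-f(\lambda_b'))^2\ip{v_a}{v_b'}^2\le\|W-W'\|_\F^2 .
\]
Put $\Phi_t=\Psi(W_t)+\ln Z_t$. Then $\Phi_0\le0.1+\ln(1+e)\le1.42$.

Let $r_{t,i}=\beta_i-\ip{A_i}{X_t}$ and $d_t=\sum_ip_{t,i}r_{t,i}-r_{t,i_t}$. If
$\|X_t\|_\F\le4$, then $|r_{t,i}|\le5$. Smoothness of $\Psi$ and Hoeffding's lemma then give
\begin{align*}
\Psi(W_{t+1})-\Psi(W_t)&\le\eta\ip{X_t}{A_{i_t}-C/B}+2\eta^2,\\
\ln Z_{t+1}-\ln Z_t&\le\eta\textstyle\sum_ip_{t,i}r_{t,i}+12.5\eta^2 .
\end{align*}
Adding these,
\begin{equation}\label{eq:step}
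\Phi_{t+1}-\Phi_t\le\eta\big(\beta_{i_t}-\ip C{X_t}/B\big)+\eta d_t+14.5\eta^2 .
\end{equation}
The variables $d_t\mathbf 1[\|X_t\|_\F\le4]$ are martingale differences with conditional
variance at most $25$. By Kolmogorov's maximal inequality, except with probability
$100\eta^2T=0.01$,
\begin{equation}\label{eq:mart}
\eta\sum_{s<t}d_s\mathbf 1[\|X_s\|_\F\le4]\le\tfrac12\qquad\text{for all }t\le T .
\end{equation}
Assume~\eqref{eq:mart} in Steps 2 and 3.

\emph{Step 2: boundedness.} Let $\beta^*=\OPT/(RB)$ and
\[
\Delta_t=\eta\sum_{s<t}(\beta_{i_s}-\beta^*),\qquad
\Delta_t'=\eta\sum_{s<t}\big(\beta^*-\ip C{X_s}/B\big).
\]
Feasibility and optimality of $X^*$ give $\Delta_t=\ip{W_t}{X^*}/R$. By~\eqref{eq:soft},
$W_t\preceq X_t+I/\theta$. Therefore
\begin{equation}\label{eq:D}
\Delta_t\le\|X_t\|_\F+1 .
\end{equation}
Since $u_{t,-i}=-u_{t,i}$ and $\|\zeta\|_\infty\le1$, we have
$\|u_t\|_\infty\le\ln Z_t+\ln(2m)+1$. Since $C\succeq\cA^*(y^*)$, $X_s\succeq0$ and
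$\OPT=b^\top y^*$,
\begin{equation}\label{eq:Dp}
\Delta_t'\le\frac1B\sum_{i=1}^my_i^*u_{t,i}\le\frac{\|u_t\|_\infty}\ell\le\tfrac12\ln Z_t+1 .
\end{equation}
Suppose $\|X_s\|_\F\le4$ for all $s<t$. Sum~\eqref{eq:step}, and use~\eqref{eq:mart} and
$14.5\eta^2T<0.01$. This gives
\begin{equation}\label{eq:key}
\tfrac12\|X_t\|_\F^2+\ln Z_t\le\Phi_t\le2+\Delta_t+\Delta_t'\le4+\|X_t\|_\F+\tfrac12\ln Z_t .
\end{equation}
Hence $(\|X_t\|_\F-1)^2+\ln Z_t\le9$. As $Z_t\ge1$, induction yields $\|X_t\|_\F\le4$ and
$\ln Z_t\le9$ for all $t\le T$.

\emph{Step 3: accuracy.} By~\eqref{eq:D}--\eqref{eq:key}, we have $\Delta_T\le5$,
$\Delta_T'\le5.5$ and $\Delta_T+\Delta_T'\ge-2$. So $|\Delta_T|,|\Delta_T'|\le8$. Also
$\|u_T\|_\infty\le8+\ell\le5\ell$. The definitions give
\[
b^\top y-\OPT=\frac{RB}K\Delta_T,\qquad\OPT-\ip CX=\frac{RB}K\Delta_T',\qquad
b_i-\ip{A_i}X=\frac RKu_{T,i}.
\]
With $RB/K\le\epsilon/8$, this proves~\eqref{eq:guar1}. Moreover,
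\[
\cA^*(y)-C=\frac BKW_T\preceq\frac\epsilon{8R}\Big(X_T+\frac I\theta\Big),
\]
and~\eqref{eq:guar2} follows from~\eqref{eq:mono}.

\emph{Step 4: the hints.} Fix a block and an index $i\neq0$, and let $c$ count the
occurrences of $i$ in the block. Conditionally on the past,
\[
\E\, e^{-\mathbf 1[i_s=i]}=1-(1-e^{-1})p_{s,i}\le e^{-p_{s,i}/2}.
\]
Thus $\E\exp(\frac12\sum_sp_{s,i}-c)\le1$, where $s$ runs over the block. By Markov's
inequality, $\sum_sp_{s,i}\le2(c+L)$ for all blocks and indices, except with probability
$2mTe^{-L}\le0.01$.

Assume this event and~\eqref{eq:mart}. Over $2K$ steps, each coordinate of $u$ changes by
at most $10\eta K\le1$. For $t<K$ this gives $\pi_ie^{u_{t,i}+1}\le e^2\pi_i\le\nu_{t,i}$. For
$t\ge K$ and $s$ in the preceding block, the bounds $Z_s\le e^9$ and $\zeta_i\ge-1$ give
$p_{s,i}\ge e^{-11}\pi_ie^{u_{t,i}}$. Summing over that block,
\[
\pi_ie^{u_{t,i}+1}\le2e^{12}(c_{t,i}+L)/K\le\nu_{t,i}.
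\]
So the history is regular. The total failure probability is at most $0.02$.
\end{proof}

\subsection{Truncation of the sketch}

We first show that the ideal states have almost no weight in degrees $N$ and higher. The
same must hold after multiplication by certain resolvents, so we treat a larger family of
states. Let
\[
\rho=\frac1{4L\sqrt T},\qquad\Omega=\{\zeta\in\mathbb C^{2m}:\|\im\zeta\|_\infty<\rho\},\qquad
\xi=12\sqrt N\,e^{-L}.
\]
A \emph{multiplier} is a family $M=(M_h)$ of bounded holomorphic functions on $\Omega$,
indexed by the histories of a fixed length $t\le T$. Put $|M|=\sup_{h,\zeta}|M_h(\zeta)|$.
For any family of real vectors $z=(z_h)$, define
\[
\Xi[M,z]=\sum_h\ket h\otimes\sD_{z_h}F_h,\qquad F_h(g)=M_h(\zeta(g))\sqrt{P(h\,|\,\zeta(g))}.
\]

\begin{lemma}\label{lem:tail}
Suppose $\|z_h\|\le4KL$ and $\|v_h\|\le1$ whenever $M_h\ne0$. Let $\mathsf O$ be
$\sum_h\ket h\langle h|\otimes\sQ(v_h)$ or $\sum_h\ket h\langle h|\otimes\sJ(v_h)$. Then
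$\Xi[M,z]$ is in the domain of $\mathsf O$, and
\[
\|(\mathsf O-\Pi\mathsf O\Pi)\,\Xi[M,z]\|\le\xi|M| .
\]
\end{lemma}

\begin{proof}
We may assume $|M|=1$.

\emph{Step 1: a bound in the complex strip.} For $\zeta\in\Omega$,
\[
\re\sum_i\pi_ie^{u_{s,i}+\zeta_i}\ge\cos\rho\,\sum_i\pi_ie^{u_{s,i}+\re\zeta_i}>0 .
\]
So each $\sqrt{p_{s,i}}$ extends holomorphically to $\Omega$, and
$\sum_i|p_{s,i}|\le1/\cos\rho\le e^{\rho^2}$. Summing over the last index of the history
repeatedly gives $\sum_h|P(h\,|\,\zeta)|\le e^{T\rho^2}\le e$. Hence the vector
$(M_h(\zeta)\sqrt{P(h\,|\,\zeta)})_h$ is holomorphic on $\Omega$, with Euclidean norm at
most $2$.

\emph{Step 2: moments of the degree.} Let $F=(F_h)_h$, and let $w_d$ be the squared norm of
its degree-$d$ part. For independent $g,g'\sim\mu$, put
\[
H(\varphi)=F(g\cos\varphi+g'\sin\varphi),\qquad Y=1+\|\zeta(g)\|_\infty+\|\zeta(g')\|_\infty .
\]
If $|\im\varphi|\le1$, the imaginary parts of $\cos\varphi$ and $\sin\varphi$ are at most
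$2|\im\varphi|$ in absolute value. By Step~1, $H$ is holomorphic and bounded by $2$ on
$|\im\varphi|<\rho/(2Y)$. Cauchy's estimate gives
$\|H^{(r)}(\varphi)\|\le2\,r!\,(2Y/\rho)^r$ for real $\varphi$. Gaussian moments give
\[
\big(\E\|\zeta(g)\|_\infty^{2L}\big)^{1/(2L)}\le m^{1/(2L)}\sqrt{2L}/L\le1 .
\]
So $\E Y^{2r}\le3^{2r}$ for $0\le r\le L$. Using $r!\le L^r$, we get
\[
\big(\E\|H^{(r)}(\varphi)\|^2\big)^{1/2}\le2(6L/\rho)^r=2(24L^2\sqrt T)^r .
\]

Orthogonality of Hermite polynomials under correlated Gaussians gives
\[
\E\ip{H(\varphi)}{H(\varphi')}=\sum_dw_d\cos^d(\varphi-\varphi').
\]
Let $\Sigma_d$ be a sum of $d$ independent uniform signs, so that
$\cos^d\varphi=\E e^{\mathrm i\varphi\Sigma_d}$. The $j$th Fourier coefficient of the periodic
function $H$ then has expected squared norm $\sum_dw_d\Pr[\Sigma_d=j]$. By Parseval's
identity and Jensen's inequality,
\[
\frac1{2\pi}\int_0^{2\pi}\E\|H^{(r)}(\varphi)\|^2\,d\varphi
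=\sum_dw_d\,\E\Sigma_d^{2r}\ge\sum_dd^rw_d .
\]
With~\eqref{eq:sobolev}, this yields $\|\nabla^rF\|\le2(24L^2\sqrt T)^r$ for $0\le r\le L$.

\emph{Step 3: the displacement.} Write $\Xi=\Xi[M,z]$. By~\eqref{eq:disp} and the triangle
inequality,
\[
\|\nabla^L\Xi\|\le\sum_{r=0}^L\binom Lr(2KL)^{L-r}\|\nabla^rF\|
\le2(25L^2\sqrt T)^L=2(N/16)^{L/2}.
\]
Let $w_d'$ be the degree weights of $\Xi$. For $d\ge N$ we have
$d(d-1)\cdots(d-L+1)\ge(d/2)^L$. Therefore
\[
\sum_{d\ge N}(d+1)w_d'\le\frac{2N}{(N/2)^L}\cdot4(N/16)^L=8N\cdot8^{-L}\le9Ne^{-2L}.
\]
The operator $\mathsf O-\Pi\mathsf O\Pi$ vanishes on degrees below $N$.
By~\eqref{eq:sobolev}, each of $\mathsf O$ and $\Pi\mathsf O\Pi$ maps the remaining part of
$\Xi$ to a vector of norm at most $6\sqrt Ne^{-L}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trunc}]
Defer all measurements, so that every operator is controlled on the history. The hatted
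operators are defined on all of $L^2(\mu)$, where $\hat\sV$ is an isometry and $\exp\hat\sJ$
is unitary. Let $\Gamma_t$ project onto the regular histories of length $t$. Fix $t<T$, take
$z_h$ as in~\eqref{eq:ideal}, and put $\Xi=\Gamma_t\Xi_t$. Then $\Xi=\Xi[M,z]$, where $M_h$ is
the indicator that $h$ is regular. All multipliers below vanish when the first $t$ indices
are irregular, so the norm condition on $z$ in Lemma~\ref{lem:tail} holds.

Define $\sG$ and $\sV$ like $\hat\sG$ and $\hat\sV$, with $s_i$ in place of $\hat s_i$. Put
$\sZ=\sG^\dagger\sG$ and $\hat\sZ=\hat\sG^\dagger\hat\sG$. By~\eqref{eq:disp}, a function of
the $s_i$ acts on $\Xi[M,z]$ by multiplying $M_h$ by the same function of
\begin{equation}\label{eq:sih}
\ln(\pi_ie^{u_{t,i}}/\nu_{t,i})+\zeta_i .
\end{equation}

\emph{Step 1: the cutoff.} Both $\sV$ and $\sV^\circ$ multiply pointwise by a unit vector.
If $h$ is regular and $\|\zeta(g)\|_\infty\le1$, then~\eqref{eq:sih} is nonpositive. For
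$s\le0$ we have $\chi(s)/e^{s/2}\in[1-e^{-L},1]$, so the two unit vectors differ by at most
$2e^{-L}$. By~\eqref{eq:gauss}, the remaining $g$ carry squared norm at most $e^{-2L}$. Thus
\begin{equation}\label{eq:e1}
\|(\sV-\sV^\circ)\Xi\|\le4e^{-L}.
\end{equation}

\emph{Step 2: functions of one observable.} By~\eqref{eq:logistic}, $\chi$ is holomorphic
in a neighborhood of the strip $|\im s|\le1/L$, and on this strip
\begin{equation}\label{eq:chi}
|\chi(s)|\le e^{1/2}e^{-|\re s-1|/2},\qquad|\arg\chi(s)^2|\le(1+2L)|\im s| .
\end{equation}
Let $\kappa$ be $\chi$ or $\chi^2$. For real $s$, Cauchy's formula gives
$\kappa(s)=\frac1{2\pi\mathrm i}\int\kappa(\omega)(\omega-s)^{-1}d\omega$ along the boundary
of the strip, and $\int|\kappa(\omega)|\,|d\omega|=\cO(1)$. By the spectral theorem, the
formula holds for $s_i$ and $\hat s_i$. On the contour we use
\[
(\omega-\hat s_i)^{-1}-(\omega-s_i)^{-1}
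=(\omega-\hat s_i)^{-1}\,\frac{\sQ(A_i)-\hat\sQ(A_i)}L\,(\omega-s_i)^{-1}.
\]
The first factor on the right has norm at most $L$. Since $\rho\le1/(4L)$, the last factor
replaces $M$ by a multiplier of size at most $2L|M|$. Lemma~\ref{lem:tail} therefore gives
\begin{equation}\label{eq:one}
\|(\kappa(\hat s_i)-\kappa(s_i))\,\Xi[M,z]\|=\cO(L\xi|M|).
\end{equation}

\emph{Step 3: the sampler.} Sum~\eqref{eq:one} over $i$, using $\nu_{t,i}\le\bar\nu$. This
shows that both $\hat\sG-\sG$ and $\hat\sZ-\sZ$ map $\Xi[M,z]$ to a vector of norm
$\cO(m\bar\nu L\xi|M|)$.

By~\eqref{eq:chi} and $(1+2L)\rho<\pi/2$, the function representing
$\sZ=I+\sum_{i\neq0}\nu_{t,i}\chi(s_i)^2$ has real part at least $1$ on $\Omega$. So
$\sZ^{-1/2}$ and $(\sZ+r^2)^{-1}$ act as multipliers of size at most $1$ and $(1+r^2)^{-1}$.
We also have $\hat\sZ\succeq I$ and
\[
\hat\sZ^{-1/2}-\sZ^{-1/2}=\frac2\pi\int_0^\infty(\hat\sZ+r^2)^{-1}(\sZ-\hat\sZ)(\sZ+r^2)^{-1}\,dr .
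\]
It follows that $\|(\hat\sZ^{-1/2}-\sZ^{-1/2})\Xi\|=\cO(m\bar\nu L\xi)$. Now write
\[
\hat\sV-\sV=\hat\sG(\hat\sZ^{-1/2}-\sZ^{-1/2})+(\hat\sG-\sG)\sZ^{-1/2}.
\]
Since $\|\hat\sG\|\le2\sqrt{\bar\nu}$, we obtain
\begin{equation}\label{eq:e2}
\|(\hat\sV-\sV)\Xi\|=\cO(m\bar\nu^{3/2}L\xi).
\end{equation}

\emph{Step 4: the sketch update.} Let $\Xi'=\sV^\circ\Xi$ and $v=\eta LX_t$. On regular
histories $\|v\|\le4\eta L$. Duhamel's formula gives
\[
(e^{\hat\sJ(v)}-\sD_v)\Xi'=\int_0^1e^{(1-r)\hat\sJ(v)}\big(\hat\sJ(v)-\sJ(v)\big)\sD_{rv}\Xi'\,dr .
\]
The state $\sD_{rv}\Xi'$ has the form required by Lemma~\ref{lem:tail}, for histories of
length $t+1$. Its multiplier is an indicator, and its shifts satisfy
$\|z_h+rv\|\le4\eta L(t+1)\le4KL$. Hence
\begin{equation}\label{eq:e3}
\|(e^{\hat\sJ(v)}-\sD_v)\Xi'\|\le4L\xi .
\end{equation}

\emph{Step 5: all iterations.} Insert $\Gamma_t$ before iteration $t$, for every $t$, in
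both the ideal and the truncated process. Recorded indices are used only as controls, and
prefixes of regular histories are regular. So these projections do not change the component
of any regular final history. By telescoping and~\eqref{eq:e1}, \eqref{eq:e2}
and~\eqref{eq:e3}, the two final vectors differ by at most
\[
T\cdot\cO(m\bar\nu^{3/2}L\xi)=\cO(m^{5/2}T^{3/2}L^5e^{-L}),
\]
where we used $\bar\nu=\cO(mL)$. This is at most $0.01$ when $c_0$ is large enough.

The truncated process stays in the range of $\Pi$. On regular histories our circuits
implement it with total error at most $0.01$. By Theorem~\ref{thm:conv}, \eqref{eq:ideal}
and~\eqref{eq:gauss}, the regular histories satisfying~\eqref{eq:guar} have ideal
probability at least $0.97$. Their actual probability is therefore at least
$(\sqrt{0.97}-0.02)^2>0.9$.
\end{proof}

\section{Lower bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
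We use two families of instances, each determined by a hidden string $\sigma$. In both, the
absolute values of all entries are independent of $\sigma$, and each sign depends on at most
one symbol. So one QRAM query can be simulated with two queries to $\sigma$. Zero rows,
columns and constraints pad an instance to the required size.

\emph{Dependence on $m$.} Let $\sigma\in\{\pm1\}^m$ with $\sigma_1=1$. Take
$C=\operatorname{diag}(1,0)$, $A_i=\frac12\operatorname{diag}(1,\sigma_i)$ and $b_i=1$. If
every $\sigma_i$ is $1$, then $\OPT=0$, with $X^*=\operatorname{diag}(0,2)$ and $y^*=0$. If
some $\sigma_i$ is $-1$, then $\OPT=2$, with $X^*=\operatorname{diag}(2,0)$ and
$y^*=e_1+e_i$. So for $R_X,R_y\ge2$ and $\epsilon<1$, the algorithm computes an OR of $m-1$
bits. This needs $\Omega(\sqrt m)$ queries~\cite{BBCMW}.

\emph{Dependence on $n$: the instances.} Choose $M=2^k$ with $4M\le n<8M$, and let
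$r=\lfloor M/(2k^2)\rfloor$. For large $n$ we have $r\ge M/(4k^2)$. For
$\sigma\in\{0,\dots,r\}^M$ and $1\le v\le r$, let $c_v$ count the occurrences of $v$. For a
position $1\le x\le M$, put $\tilde\sigma_x=\sigma_x$ if $\sigma_x\ne0$, and
$\tilde\sigma_x=r+x$ otherwise.

Let $H$ be the orthogonal Walsh--Hadamard matrix of order $2M$. Let $E$ be the $M\times2M$
matrix whose row $x$ is row $\tilde\sigma_x$ of $H$. Then $HE^\top EH^\top$ is diagonal, and
its entries are the multiplicities of the symbols of $\tilde\sigma$. So the singular values
of $E$ are the numbers $\sqrt{c_v}$, together with ones and zeros. Define
\[
V=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix}\oplus\Big(k-\frac1{2k}\Big)I_r,\qquad
C=-\frac V{2\sqrt M},\qquad A_1=\frac{I_{3M+r}}{2\sqrt M},\qquad b_1=1 .
\]
The data are normalized, because $\|V\|_\F^2\le2M+k^2r\le4M$ and $3M+r\le4M$. We have
$\OPT=y^*=-\lambda_{\max}(V)$. If the top eigenvalue has multiplicity $q$, the multiple of
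its eigenprojector with trace $2\sqrt M$ is primal optimal. Its Frobenius norm is
$2\sqrt{M/q}$.

\emph{Two distributions.} Let $J+k$ be binomial with parameters $2k$ and $1/2$. Let $\mu_0$
and $\mu_1$ be the laws of $k^2-J^2\in[0,k^2]$, conditioned on $J$ being even and odd
respectively. For a polynomial $p$ of degree less than $k$,
\begin{equation}\label{eq:match}
\E_{\mu_0}p-\E_{\mu_1}p=2\,\E\big[(-1)^Jp(k^2-J^2)\big]=0,
\end{equation}
since the middle term is a multiple of a $2k$th finite difference of a polynomial of degree
less than $2k$. Also $\mu_0(k^2)=2\binom{2k}k4^{-k}\ge k^{-1/2}$.

Draw $c_1,\dots,c_r$ independently from one of these laws. Their sum is at most $M/2$. Then
draw $\sigma$ uniformly among the strings with these counts.
\begin{itemize}
\item Under $\mu_1$, every $\sqrt{c_v}$ is at most $\sqrt{k^2-1}\le k-1/(2k)$. So
$\lambda_{\max}(V)=k-1/(2k)$, with $q\ge r$.
\item Under $\mu_0$, Chebyshev's inequality shows that, with probability at least $0.99$
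for large $n$, we have $\lambda_{\max}(V)=k$ and $q\ge r/(2\sqrt k)$.
\end{itemize}
In both cases~\eqref{eq:promise} holds with $R_X=6k^{5/4}$ and $R_y=k$. Take
$\epsilon=1/(5k)$. An estimator of $\OPT$ then yields a test whose acceptance probabilities
under the two distributions differ by at least $0.99\cdot\frac23-\frac13>\frac14$.

\emph{The polynomial method.} Suppose the test makes $Q$ queries to the QRAM. Its
acceptance probability is a polynomial of degree at most $d=4Q$ in the indicators
$\mathbf 1[\sigma_x=v]$, $v\ge1$~\cite{BBCMW}. Consider a monomial on $j$ distinct positions
that prescribes the symbol $v$ exactly $j_v$ times. Its average over the strings with counts
$c$ is $\prod_v(c_v)_{j_v}/(M)_j$, where $(a)_j$ is the falling factorial. So the average
acceptance probability is a polynomial in $c$ of degree at most $d$. It lies in $[0,1]$ at
all $c\in\mathbb N^r$ with $\sum_vc_v\le M$.

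Assume $d^2\le M/(16ek)$. Change the laws of the $c_v$ from $\mu_0$ to $\mu_1$ one at a
time. When the other counts are fixed, we get a univariate polynomial $p$ that lies in
$[0,1]$ at $0,1,\dots,M/2$. In the supremum norm on $[0,M/2]$, Markov's inequality for
polynomials gives $\|p'\|\le(4d^2/M)\|p\|$. Since $\|p\|\le1+\frac12\|p'\|$, we have
$\|p\|\le2$. Iterating Markov's inequality gives $\|p^{(k)}\|\le2(4d^2/M)^k$. On $[0,k^2]$,
the polynomial $p$ therefore differs from its Taylor polynomial of degree $k-1$ by at most
\[
\frac{k^{2k}}{k!}\cdot2\Big(\frac{4d^2}M\Big)^k\le2\Big(\frac{4ekd^2}M\Big)^k
\le2\cdot4^{-k}=\frac2{M^2}.
\]
By~\eqref{eq:match}, each change of law moves the acceptance probability by at most
$4/M^2$. The total change is at most $4r/M^2<1/4$, a contradiction. Hence
$Q=\Omega(\sqrt{M/k})=\Omega(\sqrt{n/\log n})$.

The values of $R_X,R_y,\epsilon$ chosen here also cover the first family, so both lower
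bounds apply.
\end{proof}

\end{document}
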